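# A Cascade of Sharp Thresholds for Clustering Mixture Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Mixture Multilayer Stochastic Block Model (MMLSBM), $L$ networks of edge density $p$ on the same $n$ nodes fall into $M$ unknown groups, each with its own communities. Existing guarantees for recovering the groups require the total degree $nLp$ to diverge. We determine the critical constant for this problem when the groups have independent community structures and equal expected degrees. As $nLp$ grows, the groups become accessible in a cascade, at explicit thresholds. Above its threshold, a group is recovered without error in polynomial time. Below it, no polynomial of degree $\min(cL,n^{1/15})$ can separate the group from the other inaccessible groups or correlate with its communities. With two equal communities per group we also find the information-theoretic threshold. It is always strictly lower, by a factor of exactly $M$ for groups of equal size and strength, and it is attained in time $2^L\,\mathrm{poly}(n,L)$.

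## 1 Introduction

Many data sets consist of several networks on one set of nodes, such as brain networks of different patients or trade networks of different goods. Each of these networks, or *layers*, may be too sparse to analyze alone, so the layers have to be pooled. When they share their communities, the gain from pooling is well studied (see, e.g., Paul and Chen, 2020; Bhattacharyya and Chatterjee, 2020).

Often only some of the layers share their communities, and one does not know which. Jing et al. (2021) formalized this situation as the MMLSBM and proposed the tensor method TWIST. Fan, Pensky, Yu and Zhang (2021) argued that the central task is to find the groups of layers, since the communities can then be obtained by averaging within groups. Their algorithm ALMA alternates between the layers and the low-rank structure inside each group. They suspected that their sparsity condition was an artifact of the analysis. Later, Lyu, Li and Xia (2023) obtained the optimal error exponent for two groups, and Pensky (2025) proved perfect clustering in a broader model. All of these results need $nLp$ to grow at least like a power of $\log n$.

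For a single network much more is known. Efficient community detection becomes possible at an explicit constant degree, the Kesten–Stigum threshold (Massoulié, 2014; Mossel, Neeman and Sly, 2018; Abbe and Sandon, 2018), and low-degree polynomials fail below it (Hopkins and Steurer, 2017; Sohn and Wein, 2025). If the groups of layers were given, this theory would apply to each of them. The question left open is what it costs not to know the groups.

This paper answers the question for the design that Fan et al. (2021) use in their simulations, in which the groups draw their communities independently. We allow any fixed numbers of groups and communities, of unequal sizes. Let $w_m$ be the proportion of layers in group $m$ and let $\theta_m$ be the strength of its community structure. Order the groups so that $w_m\theta_m$ is nonincreasing, and put

$$d_m=\max_{j\le m}\ \frac{w_j+\dots+w_M}{(w_j\theta_j)^2},\qquad \delta_m=\frac1{w_m\theta_m^2}.\tag{1.1}$$

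Here $\delta_m$ is the Kesten–Stigum value of $nLp$ for a statistician who knows the groups.

Our contributions are the following. First, a polynomial-time algorithm that alternates between nodes and layers recovers group $m$ exactly as soon as $\lim nLp>d_m$. It needs no initialization and no condition such as $L\le n$. Second, every constant $d_m$ is matched by a lower bound for polynomials of degree up to $\min(cL,n^{1/15})$. Third, with a factor $2^L$ more time, $d_m$ can be replaced by $\delta_m$. For two equal communities per group, the resulting threshold for clustering the layers cannot be improved by any method. In that case not knowing the groups is statistically free, and (1.1) gives its computational price.

We treat the model parameters as fixed and known. The computational lower bound is an unconditional theorem about polynomials. As usual, for general efficient algorithms it is evidence and not a proof.

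Section 2 sets up the model and Section 3 gives the algorithm. The results are stated in Section 4 and compared with earlier work in Section 5. Section 6, the Appendix, contains the proofs.

## 2 Model framework

The layer labels $z_1,\dots,z_L$ are i.i.d. on $[M]$, $M\ge2$, with probabilities $w_m>0$. Independently, the nodes receive i.i.d. labels $\sigma_i=(\sigma_i^1,\dots,\sigma_i^M)$ with law $\pi$. Here $\sigma_i^m\in[K_m]$ is the community of node $i$ in group $m$, and its law is $\pi_m$. Given the labels, the entries $A_l(i,j)=A_l(j,i)$, $i<j$, are independent Bernoulli variables with

$$\Pr(A_l(i,j)=1)=p\,B_m(\sigma^m_i,\sigma^m_j),\qquad m=z_l,$$

and $A_l(i,i)=0$. The symmetric matrices $B_m$ satisfy

$$\sum_b B_m(a,b)\,\pi_m(b)=1\quad\text{for all } m \text{ and } a.\tag{2.1}$$

Condition (2.1) is standard in the study of sharp thresholds. It gives all nodes the same expected degree in all layers, so the problem cannot be solved by counting edges.

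For $S\subseteq[M]$ let $\mathcal L_S=\{l:z_l\in S\}$, and write $\mathcal L_m=\mathcal L_{\{m\}}$. *Between-layer clustering* asks for the partition $\{\mathcal L_1,\dots,\mathcal L_M\}$. *Within-layer clustering* asks for the communities of each group.

### 2.1 Notations

We regard $B_m$ and $R_m=B_m-1$ as kernels on the support of $\pi$, and as self-adjoint operators on $L^2(\pi)$. By (2.1), $B_m$ is a Markov operator and $R_m$ is its part on centered functions. Hence $\theta_m:=\|R_m\|\le1$. The kernel of any operator $R$ on $L^2(\pi)$ satisfies

$$|R(a,b)|\le\|R\|/\pi_{\min},\tag{2.2}$$

where $\pi_{\min}$ is the smallest atom of $\pi$. The smallest and largest entries of all the $B_m$ are $b_{\min}$ and $b_{\max}$. With $d=\lim nLp$, define

$$w_S=\sum_{m\in S}w_m,\qquad R_S=\frac1{w_S}\sum_{m\in S}w_mR_m,\qquad \mathrm{snr}(S)=d\,w_S\|R_S\|^2 .$$

The entrywise product of matrices is $\circ$. For an $n_0\times n_0$ matrix we write $|X|=\|X\|_F/n_0$. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$ or $L$.

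## 3 Alternating Peeling Algorithm

The algorithm maintains a partition of the layers into *pools*. It extracts weak information about the nodes from each pool and uses it to split the pool. To keep these two steps independent, fix a small $\epsilon>0$ and divide the nodes into $V_0=[n_0]$, with $n_0=\lceil\epsilon n\rceil$, and the set $V_1$ of the other $n_1=n-n_0$ nodes. Put

$$\omega=n^2p/\log(nL),\qquad \ell=2\lceil C_0\log n\rceil,$$

where $C_0$ is a large constant.

**From layers to nodes.** Following Hopkins and Steurer (2017), we sum over self-avoiding paths using the color coding of Alon, Yuster and Zwick (1995). A *path* is a sequence of $\ell+1$ distinct nodes whose ends lie in $V_0$ and whose inner nodes lie in $V_1$. Let $\varrho=(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. Draw, once and for all, $N=\lceil1/\varrho\rceil$ independent uniform colorings $[n]\to[\ell+1]$. Let $c_P$ be the number of colorings that are injective on the path $P$, divided by $N\varrho$.

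For a set $\mathcal L$ of layers, put $Y(i,j)=\sum_{l\in\mathcal L}(A_l(i,j)-p)$ and

$$U(i,j)=\sum_{P\text{ from }i\text{ to }j}c_P\prod_{e\in P}Y(e),\qquad i,j\in V_0 .$$

Dynamic programming over the $2^{\ell+1}$ sets of colors computes $U$ in polynomial time. Let $X_{\mathcal L}$ be the matrix $U/|U|$ with its entries clipped to $[-\omega^{1/8},\omega^{1/8}]$. If $U=0$, set $X_{\mathcal L}=0$. No pair of nodes inside $V_0$ has been used so far.

**From nodes to layers.** Fix a symmetric $n_0\times n_0$ sign matrix $\Xi$ with $\|\Xi\|\le\sqrt{2n_0}$, for example a principal submatrix of a Sylvester–Hadamard matrix. It divides the pairs inside $V_0$ into two samples. With $A_l^0$ the restriction of $A_l$ to $V_0$, the features of layer $l$ are

$$\Phi_l^{\pm}(X)=\frac{1}{pn_0^2}\,X\,\big(A_l^0\pm A_l^0\circ\Xi\big)\,X .$$

> **Algorithm 1 (Alternating peeling)**
>
> **Input:** $A_1,\dots,A_L$; $M,p,\epsilon,C_0$. **Output:** a partition of $[L]$.
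>
> 1. Start with the single pool $[L]$.
> 2. For each pool $\mathcal P$, choose a matrix $X$. The *fast version* takes $X=X_{\mathcal P}$. The *exhaustive version* takes the matrix among the $X_{\mathcal L}$, $\mathcal L\subseteq\mathcal P$, that maximizes $\sum_{l,l'\in\mathcal P}\min\{1,|\Phi_l^-(X)-\Phi_{l'}^-(X)|\}$.
> 3. Link $l,l'\in\mathcal P$ if $|\Phi_l^+(X)-\Phi_{l'}^+(X)|\le\omega^{-1/8}$. Replace $\mathcal P$ by the connected components.
> 4. Carry out Steps 2–3 a total of $M$ times and return the pools.

The fast version runs in time $\mathrm{poly}(n,L)$ and the exhaustive version in time $2^L\,\mathrm{poly}(n,L)$.

## 4 Theoretical guarantees

### 4.1 The cascade for the true probability tensor

We first explain where (1.1) comes from. The sum of the layers in $\mathcal L_S$ behaves like one block model with average degree $dw_S$ and centered kernel $R_S$. Its Kesten–Stigum condition is $\mathrm{snr}(S)>1$. If the groups draw their communities independently, then $R_mR_{m'}=0$ for $m\ne m'$, and

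$$\mathrm{snr}(S)=d\ \frac{\max_{m\in S}(w_m\theta_m)^2}{w_S}.\tag{4.1}$$

The strongest group supplies the signal, and the whole pool supplies the noise. When $\mathrm{snr}(S)>1$, the sum yields only a weak correlation with the communities. However, each layer has many edges, so a weak correlation is enough to classify it. Removing the strongest group lowers the noise, which may expose the next group. This process gets past group $m$ when $\mathrm{snr}(\{j,\dots,M\})>1$ for all $j\le m$, that is, when $d>d_m$.

### 4.2 Assumptions

**(A1)** The parameters $M,w,\pi,B_1,\dots,B_M$ are fixed, (2.1) holds, $b_{\min}>0$, and $w_1\theta_1\ge\dots\ge w_M\theta_M>0$. Moreover $n,L\to\infty$ and $nLp\to d\in(0,\infty]$.

**(A2)** The community structures are independent: $\pi=\pi_1\otimes\dots\otimes\pi_M$.

**(A3)** $\omega=n^2p/\log(nL)\to\infty$.

Assumption (A3) is used only for the algorithm. Under (A1) it is equivalent to $n^2p/\log L\to\infty$, and for finite $d$ it means $L=o(n/\log n)$. It is close to necessary for error-free clustering: if $n^2p=o(\log L)$, then every group contains empty layers.

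### 4.3 Exact recovery of the groups

**Theorem 1.** *Let (A1)–(A3) hold, with $\epsilon$ small enough and $C_0$ large enough. With probability $1-o(1)$:*

*(a) the fast version of Algorithm 1 returns $\mathcal L_m$ as one of its pools, for every $m$ with $d>d_m$;*

*(b) the exhaustive version does so for every $m$ with $d>\delta_m$.*

Once $M-1$ groups are isolated, so is the last. Hence all layers are clustered correctly when $d$ exceeds, respectively,

$$d_{\rm comp}=d_{M-1},\qquad d_{\rm stat}=\text{the second largest of }\delta_1,\dots,\delta_M .$$

Since $d_m>\delta_m$ for $m<M$, we always have $d_{\rm comp}>d_{\rm stat}$.

**Remark 1 (Within-layer clustering).** In both parts of the theorem $dw_m\theta_m^2>1$. The union of the layers in $\mathcal L_m$ is therefore above the Kesten–Stigum threshold, and the algorithm of Abbe and Sandon (2018) finds a partition of the nodes correlated with its communities. For finite $d$ a positive fraction of the nodes is isolated in every layer. So the layers are clustered without error although the nodes cannot be clustered consistently.

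### 4.4 Matching lower bounds

Fix a nonempty $S\subseteq[M]$ and a group $m\in S$. Consider the centered variables

$$x_{BL}=\mathbf 1\{z_1,z_2\in S\}\Big(\mathbf 1\{z_1=z_2\}-\sum_{j\in S}\frac{w_j^2}{w_S^2}\Big),\qquad x_{WL}=\mathbf 1\{\sigma_1^m=\sigma_2^m\}-\sum_a\pi_m(a)^2 .$$

Correlating with them is a minimal form of between-layer clustering inside $\mathcal L_S$, and of within-layer clustering. In particular, let $|S|\ge2$ and take any consistent clustering of the layers that does not depend on their order. Then the indicator that it puts layers 1 and 2 together has nonvanishing correlation with $x_{BL}$.

**Theorem 2.** *Let (A1) hold with $d<\infty$, and let $\mathrm{snr}(S)<1$. If $S\neq[M]$, assume also (A2). There are $c,C>0$ such that, for large $n$ and $L$, every polynomial $f$ in the entries of $A_1,\dots,A_L$ of degree at most $\min(cL,n^{1/15})$ satisfies*

$$(\mathbb E[xf])^2\le C\,(L^{-1}+n^{-1/15})\ \mathbb Ef^2,\qquad x\in\{x_{BL},x_{WL}\}.$$

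If $m$ is the first index with $d<d_m$, then $S=\{m,\dots,M\}$ has $\mathrm{snr}(S)<1$ by (4.1). Away from the critical values, Theorem 2 therefore applies to exactly those groups that Theorem 1(a) does not cover.

**Sketch of the proof.** We use the duality of Sohn and Wein (2025): it suffices to construct a variable $g$ of small norm with $\mathbb E[gf]=\mathbb E[xf]$ for all low-degree $f$. The new difficulty is that the model may be supercritical given $z$, so the required decay appears only after averaging over $z$. At degree $cL$, a monomial can contain order $L$ cycles that interact through shared layers. We construct $g$ so that these interactions appear as joint cumulants, and we bound them by counting spanning forests. The details are in Section 6.2.

For unrestricted estimators, consider the single block model with proportions $\pi_m$ and edge probabilities $tB_m/n$. Let $\tau_m$ be the supremum of the $t$ for which it is contiguous to the Erdős–Rényi graph $G(n,t/n)$.

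**Theorem 3.** *Let (A1) and (A2) hold, and let $dw_m<\tau_m$ for all $m\in S$. Then $\mathbb E\,\big|\mathbb E[x_{BL}\mid A_1,\dots,A_L]\big|\to0$.*

For two equal communities, $\tau_m=\theta_m^{-2}$ (Mossel, Neeman and Sly, 2015). Theorems 1–3 then give the whole phase diagram.

**Corollary 1.** *Let (A1)–(A3) hold, with two equal communities in every group.*

1. *If $d<d_{\rm stat}$, no estimator clusters the layers consistently.*
2. *If $d_{\rm stat}<d<d_{\rm comp}$, the layers can be clustered without error in time $2^L\,\mathrm{poly}(n,L)$. However, there is a set $S$ of at least two groups for which all polynomials of degree $\min(cL,n^{1/15})$ have vanishing correlation with $x_{BL}$.*
3. *If $d>d_{\rm comp}$, the layers can be clustered without error in polynomial time.*

Parts 2 and 3 hold for any communities. Part 1 holds whenever $\tau_m=\theta_m^{-2}$ for all $m$, which includes symmetric models with three or four communities and small $\theta_m$ (Mossel, Sly and Sohn, 2024, Corollary 1.4). When $\tau_m<\theta_m^{-2}$, we do not determine the information-theoretic threshold.

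### 4.5 Discussion of theoretical guarantees

**Equal groups.** If $w_m=1/M$ and $\theta_m=\theta$ for all $m$, then

$$d_{\rm stat}=M/\theta^2,\qquad d_1=\dots=d_M=M^2/\theta^2 .$$

All groups appear at once. When they do, each is already a factor $M$ above its own Kesten–Stigum threshold.

**Unequal groups.** Take three groups of equal size with $\theta=(0.9,0.6,0.5)$. Then $d_{\rm stat}=25/3$, $d_1=100/9$ and $d_2=d_3=50/3$. In the sum of all layers, the second group passes the Kesten–Stigum bound only at $d=25$, and the third at $d=36$. So repeating the two steps of the algorithm lowers the threshold itself.

**The number of layers.** If $L=O(\log n)$, the exhaustive version runs in polynomial time and reaches $d_{\rm stat}$. If $L/\log n\to\infty$, Theorem 2 excludes polynomials of superlogarithmic degree below $d_{\rm comp}$, which is the usual low-degree criterion for hardness. In this sense the gap opens exactly when $L$ outgrows $\log n$.

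**Dependent communities.** The key lemma behind Theorem 1 does not use (A2), and neither does Theorem 2 for $S=[M]$. This gives a sharp threshold for dependent community structures whenever the leading eigenfunction distinguishes all groups. The cascade then has a single step.

**Corollary 2.** *Let (A1) and (A3) hold. Suppose $R_{[M]}$ has a unique eigenvalue of largest modulus, and that it is simple with unit eigenfunction $\phi$. Suppose also that the numbers $\langle\phi,R_m\phi\rangle$, $m\in[M]$, are distinct. If $d\|R_{[M]}\|^2>1$, the fast version clusters all layers correctly with probability $1-o(1)$. If $d\|R_{[M]}\|^2<1$, the bound of Theorem 2 holds with $S=[M]$.*

## 5 Comparison with existing results

For fixed $M$ and $K_m$, the sparsity conditions for between-layer clustering are as follows.

| Method | Sparsity condition | Restrictions |
|---|---|---|
| TWIST (Jing et al., 2021) | $nLp\gtrsim\log^4n$ | $L\le n$ |
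| ALMA (Fan et al., 2021) | $p\gtrsim\frac{\log(n+L)}{n+L}+\frac{\log^6(n+L)}{n\min(n,L)}$ | accurate initialization |
| Lyu, Li and Xia (2023) | $nLp\gtrsim\log^6n$ | $M=2$, $L=O(n)$ |
| Pensky (2025) | $np\min(n,\sqrt L)\ge\mathrm{polylog}(n)$ | $L\le\mathrm{poly}(n)$ |
| Theorem 1(a) | $\lim nLp>d_{\rm comp}$ and $n^2p\gg\log L$ | $L\to\infty$ |

The earlier results do not assume (2.1), and the first three allow deterministic memberships under spectral conditions. Those algorithms are also more practical, since the exponent in our running time grows as $d$ approaches the threshold.

Lei, Zhang and Zhu (2024) found a computational gap in a multilayer model with common communities, where assortative and disassortative layers cancel in the sum. They located the computational threshold up to logarithmic factors. The gap found here involves no cancellation. It occurs even when every layer is assortative with two equal communities, and both of its endpoints are exact.

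Sharp constants are known for a bounded number of layers with correlated communities (see Gong, Huang and Li, 2026; Li, 2026, and the references there). Those models have no hidden groups of layers. The single-network counterpart of Theorem 2, at degree a small power of $n$, is due to Sohn and Wein (2025). Cumulants were introduced into low-degree estimation by Schramm and Wein (2022). Removing strong clusters to expose weaker ones goes back, for a single graph, at least to Ailon, Chen and Xu (2013).

## 6 Appendix

### 6.1 Proof of Theorem 1 and Corollary 2

For a function $\phi$ and a kernel $B$, write $\phi[\sigma]=(\phi(\sigma_i))_{i\in V_0}$ and $B[\sigma]=(B(\sigma_i,\sigma_j))_{i,j\in V_0}$. Define the *center* of group $m$ by

$$\Psi_m(X)=n_0^{-2}\,X\,B_m[\sigma]\,X .$$

Choose $\epsilon$ so that $(1-\epsilon)\,\mathrm{snr}(S)>1$ whenever $\mathrm{snr}(S)>1$. The following lemma, proved in Section 6.4, does not require (A2).

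**Lemma 1.** *Let $\mathrm{snr}(S)>1$ and let $C_0$ be large enough. Put $R=|\mathcal L_S|^{-1}\sum_{l\in\mathcal L_S}R_{z_l}$. Let $\phi$, depending only on $z$, be a unit eigenfunction of $R$ with eigenvalue $\pm\|R\|$. There is a random $\gamma>0$ with $1/\gamma=O_P(1)$ such that, for $X=X_{\mathcal L_S}$ and all $m,m'\in[M]$,*

$$|\Psi_m(X)-\Psi_{m'}(X)|\ge\gamma^2\,|\langle\phi,(R_m-R_{m'})\phi\rangle|-o_P(1).$$

**Step 1: Concentration of the features.** Condition on $z$ and $\sigma$. Fix a symmetric $X$ with $|X|\le1$ and entries bounded by $\omega^{1/8}$. Then

$$\mathbb E\Phi_l^\pm(X)-\Psi_{z_l}(X)=n_0^{-2}X\Delta X,$$

where $\Delta$ is $\pm B_{z_l}[\sigma]\circ\Xi$ plus a bounded diagonal matrix. The matrix $B_m[\sigma]$ is constant on each of a bounded number of rectangles, so $\|\Delta\|\le C\sqrt n$. The bias therefore has norm at most $Cn^{-1/2}\le C\omega^{-1/4}$.

Each entry of $\Phi_l^\pm(X)$ is a sum of independent terms bounded by $C\omega^{1/4}/(pn^2)$, with total variance at most $C\omega^{1/2}/(pn^2)$. Bernstein's inequality and a union bound over the entries give

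$$\Pr\big(|\Phi_l^\pm(X)-\Psi_{z_l}(X)|>C\omega^{-1/4}\big)\le(nL)^{-2}.\tag{6.1}$$

**Step 2: Groups are never broken.** For nonempty $S\subseteq[M]$, let $X^S$ be the matrix that the algorithm would choose for the pool $\mathcal L_S$. Given the labels, these matrices are independent of the entries used in $\Phi^+$. By (6.1), with probability $1-o(1)$ every $\Phi^+_l(X^S)$ lies within $C\omega^{-1/4}$ of its center, for all $l$ and $S$.

On this event any two layers of the same group are linked. By induction, every pool has the form $\mathcal L_S$. At most $M-1$ splits can occur, so the last round splits nothing. Moreover, if the pool $\mathcal L_S$ is not split, then

$$\max_{m,m'\in S}|\Psi_m(X^S)-\Psi_{m'}(X^S)|\le2M\omega^{-1/8}\to0.\tag{6.2}$$

**Step 3: The fast version.** Let $|S|\ge2$ and $\mathrm{snr}(S)>1$. Under (A2) the operators $R_m$ have orthogonal ranges. So $\phi$ in Lemma 1 can be chosen with $R_m\phi=\pm\theta_m\phi$ for one $m\in S$, and $R_{m'}\phi=0$ for all $m'\ne m$. Then (6.2) fails with probability $1-o(1)$. Consequently every final pool $\mathcal L_S$ has $|S|=1$ or $\mathrm{snr}(S)\le1$.

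Let $d>d_m$, let $\mathcal L_S$ be the final pool containing $\mathcal L_m$, and let $j=\min S\le m$. By (4.1),

$$\mathrm{snr}(S)\ge \frac{d\,(w_j\theta_j)^2}{w_j+\dots+w_M}>1 .$$

Hence $S=\{m\}$, which proves (a).

For Corollary 2, apply Lemma 1 with $S=[M]$. Its eigenfunction converges in probability, up to sign, to that of $R_{[M]}$. So the distances between all centers are bounded away from zero in probability, and the first round separates all groups. The second assertion of the corollary is a case of Theorem 2.

**Step 4: The exhaustive version.** Condition on the labels, the colorings and all entries outside $V_0\times V_0$. This fixes every $X_{\mathcal L}$. Call $l$ *bad* for $\mathcal L$ if the event in (6.1) occurs for $\Phi_l^-(X_{\mathcal L})$. For fixed $\mathcal L$ these events are independent. So the probability that some $\mathcal L$ has at least $L/\sqrt{\log n}$ bad layers is at most $4^Le^{-2L\sqrt{\log n}}\to0$.

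It follows that, uniformly in $\mathcal L$, the objective for the pool $\mathcal L_S$ divided by $L^2$ equals

$$\sum_{m,m'\in S}w_mw_{m'}\min\{1,|\Psi_m(X_{\mathcal L})-\Psi_{m'}(X_{\mathcal L})|\}+o_P(1).$$

Suppose $m\in S$, $|S|\ge2$ and $d>\delta_m$, so that $\mathrm{snr}(\{m\})>1$. By Lemma 1 and (A2), this sum is bounded away from zero in probability at $\mathcal L=\mathcal L_m$. The same is then true at the maximizer, so (6.2) fails with probability $1-o(1)$. Thus the final pool containing $\mathcal L_m$ is $\mathcal L_m$ itself. ∎

### 6.2 Proof of Theorem 2

Steps 1–4 prove the following statement, and Step 5 deduces the theorem.

**Proposition 1.** *Fix parameters satisfying (2.1) and $b_{\min}>0$, with $M\ge1$ and arbitrary $\pi$. Fix $\lambda\in(0,1]$ and $d'$ with $\|R_{[M]}\|\le\lambda$ and $d'\lambda^2<1$. There are $c,C>0$ with the following property. Let $nLp\le d'$ and $n,L\ge C$. Let $x$ be a function of $(z_1,z_2,\sigma_1,\sigma_2)$ with $\mathbb Ex=0$ and $|x|\le1$. Then every polynomial $f$ of degree at most $D=\min(cL,n^{1/15})$ satisfies $(\mathbb E[xf])^2\le C(L^{-1}+n^{-1/15})\,\mathbb Ef^2$.*

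We use one known inequality for joint cumulants.

**Lemma 2** (Féray, Méliot and Nikeghbali, 2016, Chapter 9). *Let each of the bounded variables $Y_0,\dots,Y_q$ be a function of a specified subset of a family of independent variables. Join $i$ and $j$ when their subsets intersect, and let $\mathrm{ST}$ be the number of spanning trees of the resulting graph. Then $|\mathrm{cum}(Y_0,\dots,Y_q)|\le2^q\,\mathrm{ST}\prod_i\|Y_i\|_\infty$.*

#### Step 1: The dual certificate

A *cell* is a pair $e=(l,\{i,j\})$. Write $A_e=A_l(i,j)$, $b_e=B_{z_l}(\sigma_i,\sigma_j)$ and $r_e=b_e-1$. For a set $\alpha$ of cells write $b^\alpha=\prod_{e\in\alpha}b_e$, and similarly for other products. We view $\alpha$ as a multigraph on $[n]$ whose edges carry layers.

Call $\alpha$ *closed* if no node other than 1 and 2 has degree one. Its *junctions* are the nodes 1, 2 and the nodes of degree at least three. The components without junctions are cycles $O_1,\dots,O_q$. The rest of $\alpha$ is its *core* $H$. The junctions cut $H$ into $u$ *strands*, which are paths whose two ends may coincide.

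Fix a large integer $h$. Number the edges along each strand and each cycle, by a rule that depends only on its nodes. Delete the first edge, the last edge and every $h$-th edge. The remaining set $F(\alpha)$ is a union of node-disjoint paths with fewer than $h$ edges each. By (2.1) and by construction,

$$\mathbb E[b^{F(\alpha)}\mid z]=1,\qquad |\alpha\setminus F(\alpha)|\le|\alpha|/h+2(q+u).\tag{6.3}$$

Define numbers $\kappa_\alpha$, for closed $\alpha$, by the recursion

$$\sum_{\beta\subseteq\alpha\text{ closed}}\kappa_\beta\,\mathbb E\big[b^{F(\beta)}r^{\alpha\setminus\beta}\big]=\mathbb E[x\,r^\alpha].\tag{6.4}$$

The coefficient of $\kappa_\alpha$ is 1, and $\kappa_\emptyset=0$. Equation (6.4) also holds when $\alpha$ is not closed. Indeed, the edge at a leaf $v\notin\{1,2\}$ lies in no closed $\beta\subseteq\alpha$, and averaging over $\sigma_v$ makes every term vanish. Put

$$g=\sum_{\beta\text{ closed},\ |\beta|\le D}\frac{\kappa_\beta}{b^{\beta\setminus F(\beta)}}\prod_{e\in\beta}\frac{A_e-pb_e}{1-pb_e}.$$

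Given the labels, the products in this sum are orthogonal, and

$$\mathbb E\Big[(A-p)^\alpha\prod_{e\in\beta}\frac{A_e-pb_e}{1-pb_e}\ \Big|\ z,\sigma\Big]=\mathbf 1\{\beta\subseteq\alpha\}\,p^{|\alpha|}\,b^\beta r^{\alpha\setminus\beta}.$$

So (6.4) gives $\mathbb E[g(A-p)^\alpha]=\mathbb E[x(A-p)^\alpha]$ whenever $|\alpha|\le D$. These monomials span the polynomials of degree at most $D$ in the binary variables $A_e$. Hence $(\mathbb E[xf])^2=(\mathbb E[gf])^2\le\mathbb Eg^2\,\mathbb Ef^2$. With $\tilde p=p/(1-pb_{\max})$, orthogonality and (6.3) give

$$\mathbb Eg^2\le\sum_{\alpha\text{ closed},\ 1\le|\alpha|\le D}\kappa_\alpha^2\,\big(\tilde p\,b_{\min}^{-1/h}\big)^{|\alpha|}\,C^{q+u}.\tag{6.5}$$

#### Step 2: Solving the recursion

Fix a nonempty closed $\alpha=H\cup O_1\cup\dots\cup O_q$ with $k$ edges. Its closed subsets are the sets $I\cup O_T$, where $I\subseteq H$ is closed and $O_T=\bigcup_{i\in T}O_i$ for some $T\subseteq[q]$. Every such $I$ is a union of strands of $H$. For closed $I\subseteq J\subseteq H$ put

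$$W_i=\mathbb E[r^{O_i}\mid z],\qquad G_J=\mathbb E[x\,r^J\mid z],\qquad G_{I,J}=\mathbb E[b^{F(I)}r^{J\setminus I}\mid z].$$

Given $z$, node-disjoint pieces are independent. So (6.4) for the set $J\cup O_{T'}$ reads

$$\sum_{I\subseteq J}\ \sum_{T\subseteq T'}\kappa_{I\cup O_T}\,\mathbb E\big[G_{I,J}W^{T'\setminus T}\big]=\mathbb E\big[G_JW^{T'}\big].$$

Introduce commuting variables $t_1,\dots,t_q$ with $t_i^2=0$, and set

$$K_I=\sum_T\kappa_{I\cup O_T}t^T,\qquad \langle G\rangle=\frac{\mathbb E[G\prod_i(1+t_iW_i)]}{\mathbb E\prod_i(1+t_iW_i)}=\sum_Tt^T\,\mathrm{cum}\big(G,(W_i)_{i\in T}\big).$$

The last equality holds because $1+t_iW_i=e^{t_iW_i}$. The recursion becomes $\sum_{I\subseteq J}K_I\langle G_{I,J}\rangle=\langle G_J\rangle$. Since $G_{J,J}=1$, its solution is

$$K_H=\sum_{I_0\subsetneq\dots\subsetneq I_j=H}(-1)^j\,\langle G_{I_0}\rangle\prod_{a=1}^j\langle G_{I_{a-1},I_a}\rangle.\tag{6.6}$$

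The sum runs over chains of closed sets, with $I_0$ possibly empty, so $j\le u$. A chain is determined by the index at which each strand enters. Hence there are at most $(u+1)^u$ chains. The number $\kappa_\alpha$ is the coefficient of $t_1\cdots t_q$ in (6.6).

#### Step 3: Bounding the coefficients

Fix a chain, and call its $j+1$ variables $G$ the *roots*.

*Size of the variables.* Call an edge *private* if its layer is neither 1 nor 2 and is carried by no other edge of $\alpha$. Let $\rho$ be the number of edges that are not private.

Consider the bracket $\langle G_{I,J}\rangle$ and a private edge of $J\setminus I$ or of a cycle, with layer $l$. The label $z_l$ enters at most one of $G_{I,J},W_1,\dots,W_q$. We may therefore average over it without changing the bracket. This replaces $R_{z_l}$ by $R_{[M]}$ on that edge. The same applies to $\langle G_{I_0}\rangle$, with $I_0$ in place of $J\setminus I$.

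Now integrate the labels of the inner nodes of each strand of $J\setminus I$ or $I_0$, and of each cycle. By (2.2), a strand or cycle with $k'$ private edges contributes a factor of modulus at most $\lambda^{k'}/\pi_{\min}$. The remaining factor is $x$, with $|x|\le1$, or $b^{F(I)}$, which is positive with conditional mean 1. Thus, after the averaging, the product of the sup norms of all roots and all $W_i$ is at most $C^{q+u}\lambda^{k-\rho}$.

*Dependence on the layers.* In $G_{I,J}$, every path of $F(I)$ that shares no node with $J\setminus I$ integrates to 1. Each edge of $J\setminus I$ touches at most two paths of $F(I)$. So $G_{I,J}$ depends only on the labels of the layers of at most $(2h+1)|J\setminus I|$ edges.

Let $E_a$ be this set of edges for root $a\ge1$. Let $E_0$ consist of $I_0$ and two dummy edges carrying layers 1 and 2. These sets do not depend on the assignment of layers to $\alpha$, and

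$$\sum_{a=0}^j|E_a|+\sum_{i=1}^q|O_i|\le(2h+1)k+2.\tag{6.7}$$

Form a graph on the roots and the cycles. Join two cycles, or a root $a$ and a cycle, when their edge sets share a layer. Let $\mathcal T$ be the number of spanning forests of this graph with exactly one root in each tree.

The coefficient of $t_1\cdots t_q$ in our term of (6.6) is a sum of products of cumulants, over the ways of distributing the cycles among the roots. By Lemma 2, its modulus is at most $C^{q+u}\lambda^{k-\rho}\,\mathcal T$. A forest is determined by the parent of each cycle, so $\mathcal T\le(q+u+1)^q\le q!\,e^{q+u+1}$. We use this bound for one of the two factors of $\mathcal T^2$. The Cauchy–Schwarz inequality over chains then gives

$$\kappa_\alpha^2\le C^{q+u}\,(u+1)^u\,q!\ \lambda^{2k}\sum_{\text{chains}}\lambda^{-2\rho}\,\mathcal T.\tag{6.8}$$

#### Step 4: Summation

*Sum over layers.* Fix the multigraph and the chain, and give the $k$ edges independent uniform layers. We claim that

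$$\mathbb E_{\rm layers}\big[\lambda^{-2\rho}\,\mathcal T\big]\le\Big(\frac{Ck}L\Big)^q\exp\Big(\frac{k(D+2)}{\lambda^4L}\Big)\prod_i|O_i| .\tag{6.9}$$

Every forest counted by $\mathcal T$ has a witness. It specifies, for each cycle $O_i$, its parent, an edge $e_i\in O_i$, and an edge $e_i'$ of the parent with the same layer as $e_i$. By (6.7) there are at most $(Ck)^q\prod_i|O_i|$ possible witnesses.

Fix one. Expose the layers edge by edge, first on $H$ and then on the cycles, with parents before children. Call an edge a *repeat* if its layer is 1, 2, or has already appeared. Then $\rho$ is at most twice the number of repeats, so it suffices to charge a factor $\lambda^{-4}$ to each repeat. Each $e_i$ must match $e_i'$, and has conditional contribution $\lambda^{-4}/L$. Every other edge has conditional contribution at most $1+\lambda^{-4}(D+2)/L$. This proves (6.9).

The sum of $\lambda^{-2\rho}\mathcal T$ over the sets $\alpha$ with this multigraph is at most $L^k$ times the right side of (6.9).

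*Sum over multigraphs.* A core with $u$ strands has $v\le2u/3$ junctions other than 1 and 2. Choose $v$, these junctions, the ends of the strands, and the $|H|-u$ inner nodes. For given strand lengths, this yields at most $(u+2)^{2u+1}n^{|H|-u/3}$ cores. There are at most $n^{|O_i|}$ cycles of a given length, and each collection of $q$ cycles has $q!$ orderings. The resulting factor $1/q!$ cancels the $q!$ in (6.8).

Combining these counts with (6.5), (6.8) and (6.9), we obtain

$$\mathbb Eg^2\le\sum_{q+u\ge1}\ \sum_{\text{lengths}}\Big(\frac{C(u+2)^4}{n^{1/3}}\Big)^u\Big(\frac{Ck}L\Big)^q\,\eta^k\prod_i|O_i|,\qquad \eta=nL\tilde p\,\lambda^2\,b_{\min}^{-1/h}\,e^{(D+2)/(\lambda^4L)} .$$

The inner sum runs over ordered lists of $q+u$ lengths with total $k\le D$.

Since $d'\lambda^2<1$, we can fix $h$, $c_0>0$ and $\eta_0<1$ such that $\eta\le\eta_0^2$ for all $c\le c_0$ and large $n,L$. The constants $C$ do not depend on $c$. We now use four estimates:

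- $(u+2)^4n^{-1/3}\le81\,n^{-1/15}$, because $u\le D$;
- $(k/L)^q\le c^{q-1}k/L$ for $q\ge1$;
- $k\eta_0^k\le C$;
- $\sum_{\text{lengths}}\eta_0^k\prod_i|O_i|\le C^{q+u}$.

They give

$$\mathbb Eg^2\le\sum_{u\ge1}(Cn^{-1/15})^u+\frac CL\sum_{u\ge0}(Cn^{-1/15})^u\sum_{q\ge1}(Cc)^{q-1}.$$

Taking $c$ small proves Proposition 1.

#### Step 5: Reduction to the groups in $S$

Choose $d'>dw_S$ and $\lambda\in(0,1]$ with $\lambda\ge\|R_S\|$ and $d'\lambda^2<1$. Condition on the set $\mathcal L_S$ and on all layers outside it. By (A2), the layers in $\mathcal L_S$ then follow the model with groups $S$ and weights $w_m/w_S$. For $S=[M]$ there is nothing to condition on, and (A2) is not needed.

Conditionally, $f$ is a polynomial of no larger degree. The variable $x$ is either zero or of the form required in Proposition 1. By Chebyshev's inequality, $w_SL/2\le|\mathcal L_S|\le d'/(np)$ with probability $1-O(1/L)$. On this event apply Proposition 1, with a smaller $c$. Off this event use $|x|\le1$. The Cauchy–Schwarz inequality over the conditioning completes the proof. ∎

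### 6.3 Proof of Theorem 3

Fix $m\in S$, and fix $t>dw_m$ at which the single block model is contiguous to $G(n,t/n)$. Let $P_j$ be the joint law of $j$ layers of group $m$, averaged over $\sigma$. Let $Q_j$ be the law of $j$ independent copies of $G(n,p)$, and let $\Lambda_j=dP_j/dQ_j$. Put $J=\lfloor t/(np)\rfloor$, so that $J/L\to t/d>w_m$.

*The ratio $\Lambda_J$ is tight under $P_J$.* Let $N_{ij}$ count the layers that contain the edge $\{i,j\}$, and let $G_{ij}=\min(N_{ij},1)$. Let $\Lambda'$ be the likelihood ratio of the single block model with edge probabilities $JpB_m$ against $G(n,Jp)$. Independent deletion of edges preserves contiguity, and $Jp\le t/n$. Hence $\Lambda'$ is tight under that block model.

Under $P_J$, the edge probabilities of $G$ are $JpB_m+O(n^{-2})$. The Kullback–Leibler divergence between its law and that block model is therefore $O(1/n)$, so $\Lambda'(G)$ is tight under $P_J$ too. Writing $B=B_m(\sigma_i,\sigma_j)$, we have

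$$\Lambda_J=\mathbb E_\sigma\prod_{i<j}B^{N_{ij}}\Big(\frac{1-pB}{1-p}\Big)^{J-N_{ij}},\qquad\Lambda'(G)=\mathbb E_\sigma\prod_{i<j}B^{G_{ij}}\Big(\frac{1-JpB}{1-Jp}\Big)^{1-G_{ij}} .$$

Comparing the two products for each $\sigma$ gives

$$\log\Lambda_J\le\log\Lambda'(G)+C\Big(1+n^{-1}\sum_{i<j}N_{ij}+\sum_{i<j}(N_{ij}-G_{ij})\Big).$$

The last term has bounded mean under $P_J$, which proves tightness.

*One more layer is indistinguishable from noise.* Let

$$\Delta_j=\|P_{j+1}-P_j\otimes Q_1\|_1=\mathbb E_Q|\Lambda_{j+1}-\Lambda_j| .$$

Discarding the first layer shows that $\Delta_j$ is nondecreasing in $j$. Put $J_0=\lfloor(w_m+t/d)L/2\rfloor$.

Under $Q_J$, the sequence $(\Lambda_j)$ is a martingale. For $a>0$, split it into the martingales with terminal values $\min(\Lambda_J,a)$ and $(\Lambda_J-a)_+$. The squared increments of the first have total mean at most $a^2$. The second is nonnegative, with mean at most $P_J(\Lambda_J>a)$. Hence

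$$\Delta_{J_0}\le\frac1{J-J_0}\sum_{j=J_0}^{J-1}\Delta_j\le\frac a{\sqrt{J-J_0}}+2P_J(\Lambda_J>a).$$

Letting $n,L\to\infty$ and then $a\to\infty$ shows that $\Delta_{J_0}\to0$.

*Conclusion.* Condition on $z_3,\dots,z_L$. With probability $1-o(1)$, each $m\in S$ occurs among these labels fewer times than its own $J_0$. By (A2), different groups are independent given $z$. So for every value of $(z_1,z_2)\in S^2$, the law of the data is within $o(1)$ in total variation of the law in which layers 1 and 2 are replaced by independent copies of $G(n,p)$. That law does not depend on $(z_1,z_2)$. The variable $x_{BL}$ is centered and vanishes outside $S^2$. Therefore $\mathbb E[x_{BL}f]\to0$ uniformly over functions $f$ of the data with $|f|\le1$. ∎

### 6.4 Proof of Lemma 1

Condition on $z$, with all group frequencies within $L^{-1/3}$ of $w$. This event has probability $1-o(1)$. Put $s=|\mathcal L_S|\,p$ and $\lambda=\|R\|$. Given $\sigma$, the variables $Y(i,j)$ are independent. Since $1+R\ge b_{\min}$,

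$$\mathbb E[Y(i,j)\mid\sigma]=sR(\sigma_i,\sigma_j),\qquad\mathbb E[Y(i,j)^2\mid\sigma]\le s(1+Cs)\big(1+R(\sigma_i,\sigma_j)\big).$$

Let $\zeta=(1+Cs)/(n_1s\lambda^2)$. Then $\zeta\to1/((1-\epsilon)\,\mathrm{snr}(S))<1$, and we take $C_0$ so large that $\zeta^\ell\le1/n$.

The weights satisfy $\mathbb Ec_P=1$ and $\mathbb Ec_P^2\le2$, and node-disjoint paths have independent weights. For a bounded function $\psi$ set

$$\Gamma=n_0^2\,n_1^{\ell-1}(s\lambda)^\ell,\qquad Z_\psi=\phi[\sigma]^TU\psi[\sigma]/\Gamma .$$

Since $\ell$ is even, $R^\ell\phi=\lambda^\ell\phi$. Hence $\mathbb EZ_\psi=\langle\phi,\psi\rangle+o(1)$.

*The variance of $Z_\psi$.* Node-disjoint pairs of paths contribute at most $(\mathbb EZ_\psi)^2$ to $\mathbb EZ_\psi^2$. For any other pair, the common nodes and edges form $j\ge1$ disjoint subpaths, with $a_1,\dots,a_j\ge0$ edges. Let $a=\sum_i a_i$. The remaining $2(\ell-a)$ edges form at most $2(j+1)$ subpaths, whose inner nodes lie on only one of the two paths.

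Integrate the labels of these inner nodes and apply (2.2). The common edges form a forest, on which $\prod(1+R)$ has mean 1. So the expected contribution of the pair to $\Gamma^2Z_\psi^2$ has modulus at most

$$C^j(s\lambda)^{2(\ell-a)}\big(s(1+Cs)\big)^a .$$

There are at most $(2(\ell+1)^2)^j$ choices for the positions and directions of the common subpaths. There are then at most $C(n_0^2n_1^{\ell-1})^2n_1^{-a-j}$ choices of nodes. Therefore

$$\mathrm{Var}\,Z_\psi\le\sum_{j\ge1}\Big(\frac{C\ell^2}n\Big)^j\sum_{a_1,\dots,a_j\ge0}\zeta^{a}=O(\ell^2/n).$$

*The norm of $U$.* The same count applies to $\mathbb E\|U\|_F^2$, where the two paths have the same first node and the same last node. If $j=1$, the paths coincide, and the total contribution is at most $C\Gamma^2\zeta^\ell/n\le C\Gamma^2/n^2$. If $j\ge2$, two of the common subpaths have prescribed positions and directions, and the contribution is at most $C\Gamma^2n^{-2}(C\ell^2/n)^{j-2}$. Thus $\mathbb E\|U\|_F^2\le C\Gamma^2/n^2$.

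*Conclusion.* Put $\gamma=\Gamma/(n_0\|U\|_F)$, so that $1/\gamma=O_P(1)$. By definition,

$$n_0^{-2}\,\phi[\sigma]^T\,(U/|U|)\,\psi[\sigma]=\gamma Z_\psi .$$

The left side is bounded and $Z_\phi\to1$ in probability, so also $\gamma=O_P(1)$. Clipping changes the left side by at most $C\omega^{-1/8}$, because the entries of $U/|U|$ have mean square 1. Taking for $\psi$ the indicator $\mathbf 1_a$ of a node label $a$, we get

$$y_a:=n_0^{-2}\,\phi[\sigma]^TX\,\mathbf 1_a[\sigma]=\gamma\,\pi(a)\phi(a)+o_P(1).$$

Consequently

$$n_0^{-2}\,\phi[\sigma]^T\big(\Psi_m(X)-\Psi_{m'}(X)\big)\phi[\sigma]=\sum_{a,b}y_a\,(R_m-R_{m'})(a,b)\,y_b=\gamma^2\langle\phi,(R_m-R_{m'})\phi\rangle+o_P(1).$$

Since $\|\phi[\sigma]\|^2/n_0\to1$ in probability, the left side has modulus at most $(1+o_P(1))\,|\Psi_m(X)-\Psi_{m'}(X)|$. ∎
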